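\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\DC}{{{}^{C}\!D_{\gamma}^{\alpha,\beta}}}
\newcommand{\DD}{{D_{\overline{\gamma}}^{\beta,\alpha}}}
\newcommand{\FI}[3]{{{}_{#1}I_{#2}^{1-#3}}}
\newcommand{\FD}[3]{{{}_{#1}D_{#2}^{#3}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Fractional Herglotz problems with a single variation]{Fractional
Herglotz problems of variable order:\\ a proof with a single variation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of the necessary optimality conditions of Tavares,
Almeida and Torres for Herglotz problems with a combined Caputo derivative
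of variable order. The Lagrangian is $C^1$, the free terminal time exceeds
the initial time, and the Caputo operator takes $C^1$ functions to bounded
functions. Along the extremizer, the Caputo derivative is assumed continuous
and the Riemann--Liouville derivatives in the conditions are assumed to
exist. One variation and one change in the order of integration show that
an explicit function vanishes identically. Both Euler--Lagrange equations
and both integral transversality conditions are read off this function,
without integration by parts or the fundamental lemma of the calculus of
variations. For continuous orders, the function vanishes with no assumption
on the fractional derivatives. We also treat several independent variables,
using test functions and assuming continuous fractional derivatives,
and we discuss two examples.
\end{abstract}

\maketitle

\section{Introduction}

A fractional derivative averages the behaviour of a function over an
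interval, with a weight determined by the order. Samko and Ross
\cite{Samko} allowed the order to change from point to point. Combinations
of left and right Caputo derivatives, which take both the past and the
future of a trajectory into account, were studied in the calculus of
variations in \cite{Malin}.

In the variational problem of Herglotz \cite{Guenther,Herglotz}, the cost is
the terminal value of the solution of a differential equation. Caputo
derivatives were brought into this problem by Almeida and Malinowska
\cite{AM}; see \cite{Garra} for more general kernels. Tavares, Almeida and
Torres \cite[Theorem~3.1]{TAT} considered a combined Caputo derivative of
variable order on $[a,b]$ and a free terminal time $T$. They found one
Euler--Lagrange equation on $[a,T]$, another on $[T,b]$, and transversality
conditions at $T$ and $b$. Their proof, also presented in
\cite[Section~4.7.1]{Book}, splits the fractional part of the first
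variation into integrals over $[a,T]$, $[a,b]$ and $[T,b]$. It applies the
fractional integration by parts formulas of \cite{Od} to each integral,
regroups the terms, and isolates four conditions by suitable families of
variations.

Here we obtain these four conditions from a single identity $G\equiv0$.
The function $G$ is explicit, its primitive is an admissible variation,
and the first variation in that direction is a positive multiple of
$\int_a^bG^2$. Nothing from fractional calculus is used beyond the
definitions. We assume that the Lagrangian is $C^1$, that $T>a$, and that
$C^1$ functions have bounded Caputo derivatives. Along the extremizer, we
assume that the Caputo derivative is continuous and that the derivatives in
the equations exist. Remark~\ref{rem:hyp} explains why nothing is lost with
respect to \cite{TAT}.

The devices we use have a history. The integrating factor and the formula
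for the first variation are those of \cite{AM,TAT}. The closest argument we
know is due to Bourdin, Odzijewicz and Torres \cite[Theorem~2]{BOT}. For
integral functionals on a fixed interval, they pass to the adjoint of the
kernel operator and use compactly supported variations to obtain an
integral equation with an unknown constant. Transposing the kernel is also
the first step in the proof of the formulas of \cite{Od}. Testing a function
by means of its own primitive is the textbook proof of the du Bois-Reymond
lemma \cite{GF}, adapted to fractional problems by Lazo and Torres
\cite{Lazo}. What we add is the observation that, if the kernel is
transposed on the whole rectangle $[a,T]\times[a,b]$, then one function
contains both equations and both boundary terms of \cite{TAT}, and one
variation determines it.

\section{Preliminaries}

We fix the notation and the standing assumption on the orders.

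\subsection{The fractional calculus of variable order}

An \emph{order} is a measurable function $\alpha:[a,b]^2\to(0,1)$.
Its kernel is
$$
k_\alpha(t,\tau)=\frac{(t-\tau)^{-\alpha(t,\tau)}}{\Gamma(1-\alpha(t,\tau))}
\quad\text{if }\tau<t,
\qquad k_\alpha(t,\tau)=0\quad\text{if }\tau\ge t.
$$

\begin{definition}
For $a\le c\le t\le d\le b$, the left and right Riemann--Liouville
integrals of order $1-\alpha$ are
$$
\FI{c}{t}{\alpha}f(t)=\int_c^t k_\alpha(t,\tau)f(\tau)\,d\tau,
\qquad
\FI{t}{d}{\alpha}f(t)=\int_t^d k_\alpha(\tau,t)f(\tau)\,d\tau.
$$
The Riemann--Liouville derivatives of order $\alpha$ are
$$
\FD{c}{t}{\alpha}f=\frac{d}{dt}\,\FI{c}{t}{\alpha}f,
\qquad
\FD{t}{d}{\alpha}f=-\frac{d}{dt}\,\FI{t}{d}{\alpha}f,
$$
with one-sided derivatives at the endpoints.
\end{definition}

\begin{definition}
Given orders $\alpha,\beta$ and $\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$,
the combined Caputo derivative of $x\in C^1([a,b])$ is
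$$
\DC x=\gamma_1\,\FI{a}{t}{\alpha}x'-\gamma_2\,\FI{t}{b}{\beta}x'.
$$
The dual derivative associated with a terminal time $T$ is
$$
\DD=\gamma_2\,\FD{a}{t}{\beta}+\gamma_1\,\FD{t}{T}{\alpha}.
$$
\end{definition}

These are the operators of \cite{TAT}, with $\alpha$ written for
$\alpha(\cdot,\cdot)$.

\subsection{The kernel of the combined derivative}

By definition,
\begin{equation}
\label{kernel}
\DC x(t)=\int_a^b k(t,\tau)x'(\tau)\,d\tau,
\qquad
k(t,\tau)=\gamma_1k_\alpha(t,\tau)-\gamma_2k_\beta(\tau,t).
\end{equation}
We assume throughout that
\begin{equation}
\label{K}
\sup_{t\in[a,b]}\int_a^b|k(t,\tau)|\,d\tau<\infty.
\end{equation}
Then $\DC x$ exists and is bounded for every $x\in C^1([a,b])$. The converse
is also true, by the uniform boundedness principle, but we do not need it.
Condition \eqref{K} holds whenever $\alpha,\beta\le\mu$ for a constant
$\mu<1$, and so for all continuous orders. Indeed, $\Gamma\ge1$ on $(0,1]$,
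and hence
\begin{equation}
\label{bound}
|k(t,\tau)|\le\max\{1,b-a\}\,|t-\tau|^{-\mu}.
\end{equation}

\section{Herglotz's variational principle}

Fix $x_a,z_a\in\mathbb{R}$ and write
$[x,z](t)=\bigl(t,x(t),\DC x(t),z(t)\bigr)$.
A trajectory $x\in C^1([a,b])$ with $x(a)=x_a$ is \emph{admissible} if the
Cauchy problem
\begin{equation}
\label{ode}
\dot z(t)=L[x,z](t),\qquad z(a)=z_a,
\end{equation}
has a solution on $[a,b]$. We read \eqref{ode} in integrated form, so it
holds in the classical sense when $\DC x$ is continuous. The problem is to
extremize $z(T)$ over admissible $x$ and terminal times $T$. By an
\emph{extremizer} we mean a pair $(x,T)$ that gives a local minimum or
maximum in the topology of $C^1([a,b])\times[a,b]$.

Let $\partial_iL$ be the derivative of $L$ in its $i$th argument.
Along $(x,z)$, put
\begin{gather*}
\lambda(t)=\exp\left(-\int_a^t\partial_4L[x,z](\tau)\,d\tau\right),\\
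q(t)=\lambda(t)\,\partial_2L[x,z](t),
\qquad
p(t)=\lambda(t)\,\partial_3L[x,z](t).
\end{gather*}
The hypotheses are as follows:
\begin{enumerate}
\item[(H1)] $L\in C^1([a,b]\times\mathbb{R}^3)$;
\item[(H2)] $\DC x$ is continuous on $[a,b]$;
\item[(H3)] $\DD p$ exists on $[a,T]$ and, if $T<b$, both
$\FD{a}{t}{\beta}p$ and $\FD{T}{t}{\beta}p$ exist on $[T,b]$.
\end{enumerate}

\begin{theorem}[See {\cite[Theorem 3.1]{TAT}}]
\label{main}
Assume \eqref{K}, and let $(x,T)$ be an extremizer with $a<T\le b$ for which
{\rm(H1)--(H3)} hold. Then
\begin{equation}
\label{EL1}
q(t)+\DD p(t)=0\quad\text{on }[a,T]
\end{equation}
and, if $T<b$,
\begin{equation}
\label{EL2}
\gamma_2\left(\FD{a}{t}{\beta}p(t)-\FD{T}{t}{\beta}p(t)\right)=0
\quad\text{on }[T,b].
\end{equation}
The transversality conditions
\begin{align}
\left[\gamma_1\,\FI{t}{T}{\alpha}p(t)
-\gamma_2\,\FI{T}{t}{\beta}p(t)\right]_{t=T}&=0,\label{TC1}\\
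\gamma_2\left[\FI{T}{t}{\beta}p(t)
-\FI{a}{t}{\beta}p(t)\right]_{t=b}&=0\label{TC2}
\end{align}
hold as well, and $L[x,z](T)=0$ whenever $T<b$.
\end{theorem}

\begin{proof}
For $t\in[a,b]$, define
\begin{equation}
\label{G}
\begin{split}
G(t)&=\int_a^T\bigl(\mathbf{1}_{\{t<\tau\}}\,q(\tau)
+k(\tau,t)\,p(\tau)\bigr)\,d\tau\\
&=\begin{cases}
\displaystyle\int_t^Tq(\tau)\,d\tau+\gamma_1\,\FI{t}{T}{\alpha}p(t)
-\gamma_2\,\FI{a}{t}{\beta}p(t), & t\in[a,T],\\[2ex]
\gamma_2\,\FI{T}{t}{\beta}p(t)-\gamma_2\,\FI{a}{t}{\beta}p(t), & t\in[T,b].
\end{cases}
\end{split}
\end{equation}
By (H3), $G$ is continuous on each of these closed intervals, hence on
$[a,b]$. Thus
$$
h(t)=\int_a^tG(\tau)\,d\tau
$$
is of class $C^1$, and $h(a)=0$. This is the only variation we use.

Let $z_\eps$ solve \eqref{ode} with $x+\eps h$ in place of $x$, and put
$w=z_\eps-z$. For small $|\eps|$, this solution exists on $[a,b]$ and
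$w=O(\eps)$ uniformly. Indeed, cut $L$ off outside a neighbourhood of the
compact curve $[x,z]([a,b])$, so that it becomes Lipschitz. Since $h$ and
$\DC h$ are bounded, Picard iteration and Gronwall's inequality give both
claims, and the estimate shows that the cutoff is inactive for small
$|\eps|$. Taylor's formula for $L$ and the relation
$\dot\lambda=-\lambda\,\partial_4L[x,z]$ now give, almost everywhere and
with a uniform remainder,
\begin{equation}
\label{lin}
\frac{d}{dt}(\lambda w)=\eps\bigl(q\,h+p\,\DC h\bigr)+o(\eps).
\end{equation}

Integrate \eqref{lin} over $[a,T]$. Since $w(a)=0$ and $w(T)$ has a local
extremum at $\eps=0$, the coefficient of $\eps$ vanishes. By \eqref{kernel}
and Fubini's theorem, which applies by \eqref{K} because $p$, $q$ and $G$
are bounded,
\begin{align*}
0&=\int_a^T\bigl(q(\tau)h(\tau)+p(\tau)\,\DC h(\tau)\bigr)\,d\tau\\
&=\int_a^T\!\!\int_a^b\bigl(\mathbf{1}_{\{t<\tau\}}\,q(\tau)
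+k(\tau,t)\,p(\tau)\bigr)\,G(t)\,dt\,d\tau
=\int_a^bG(t)^2\,dt.
\end{align*}
Therefore $G\equiv0$.

As $q$ is continuous by (H2), equations \eqref{EL1} and \eqref{EL2} say
that $-G'=0$ on the two intervals in \eqref{G}. Condition \eqref{TC1} says
that the two expressions for $G(T)$ agree, and \eqref{TC2} says that
$G(b)=0$. Finally, if $T<b$, then $T$ is an interior local extremum point of
the $C^1$ function $z$, so $L[x,z](T)=\dot z(T)=0$.
\end{proof}

\begin{remark}
\label{rem:hyp}
We compare the hypotheses with those of \cite{TAT}. Conditions (H1) and (H3)
are the two hypotheses listed in \cite[Section~3]{TAT}, except that we ask
for each derivative only where it is used and do not ask for its continuity.
Condition (H2) belongs to the definition of the space of trajectories in
\cite[Section~2.2]{TAT}. Condition \eqref{K} is not displayed in \cite{TAT}.
However, the proof there relies on \cite[Theorem~3.2]{Od}, which requires
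orders bounded away from $1$, and this implies \eqref{K}.

The formulation in \cite{TAT} also allows $T=a$. In that case \eqref{EL1}
involves a derivative on a one-point interval, \eqref{EL2}--\eqref{TC2} read
$0=0$, and the last assertion is false: for $L\equiv1$, the minimum is
attained at $T=a$. So $T>a$ has to be assumed, as it is in
\cite[Section~4.7.1]{Book}.
\end{remark}

Hypotheses (H2) and (H3) concern the unknown extremizer. For continuous
orders, the proof above does not need them.

\begin{corollary}
\label{cor}
Let $\alpha$ and $\beta$ be continuous and assume {\rm(H1)}. Then
$G\equiv0$ for every extremizer $(x,T)$ with $T>a$. All conclusions of
Theorem~\ref{main} hold, provided that in \eqref{EL1} and \eqref{EL2} each
combination of Riemann--Liouville derivatives is read as the derivative of
the corresponding combination of integrals.
\end{corollary}

\begin{proof}
It suffices to check that $\DC x$ and $G$ are continuous. By \eqref{bound},
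the kernel $k(t,\tau)\min\{1,m|t-\tau|\}$ is continuous on $[a,b]^2$ for
every $m\in\mathbb{N}$. Using it instead of $k$ in \eqref{kernel} and in the
first line of \eqref{G} produces continuous functions, which differ from
$\DC x$ and $G$ by $O(m^{\mu-1})$, uniformly in $t$. Let $m\to\infty$.
\end{proof}

\section{The case of several independent variables}

Transposing the kernel also gives the second theorem of \cite{TAT}. The
identity now involves a divergence, so we use test functions instead of a
single variation.

Let $\Omega=\prod_{i=1}^n[a_i,b_i]$ and $P=[a,b]\times\Omega$, with points
$(t,s)$. Write $C_0=\DC$ and $D_0=\DD$, both acting on $t$. For
$i=1,\ldots,n$, let $C_i$ be a combined Caputo derivative acting on $s_i$,
with orders $\alpha_i,\beta_i:[a_i,b_i]^2\to(0,1)$ and weights
$\gamma^i\in[0,1]^2$, and let
$$
D_i=\gamma_2^i\,\FD{a_i}{s_i}{\beta_i}+\gamma_1^i\,\FD{s_i}{b_i}{\alpha_i}.
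$$
We extremize $z(T)$ over $T$ and over functions $x\in C^1(P)$ with
prescribed values on $\partial P$, where
$$
\dot z(t)=\int_\Omega L[x,z](t,s)\,ds,\qquad z(a)=z_a,
$$
and $[x,z]=(t,s,x,C_0x,\ldots,C_nx,z)$. Put
\begin{gather*}
\lambda(t)=\exp\left(-\int_a^t\!\!\int_\Omega
\partial_{2n+4}L[x,z](\tau,s)\,ds\,d\tau\right),\\
q=\lambda\,\partial_{n+2}L[x,z],
\qquad
p_i=\lambda\,\partial_{n+3+i}L[x,z],\quad i=0,\ldots,n.
\end{gather*}
We make three assumptions, of which the first and the third are left
implicit in \cite{TAT}:
\begin{enumerate}
\item the kernel of each $C_i$ satisfies \eqref{K} on its interval;
\item $L\in C^1(P\times\mathbb{R}^{n+3})$ and each $C_ix$ is continuous
on $P$;
\item each $D_ip_i$ exists and is continuous on $[a,T]\times\Omega$ and,
if $T<b$, the same is true of $\FD{a}{t}{\beta}p_0$ and
$\FD{T}{t}{\beta}p_0$ on $[T,b]\times\Omega$.
\end{enumerate}

\begin{theorem}[See {\cite[Theorem 4.1]{TAT}}]
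Let $(x,T)$ be an extremizer with $a<T\le b$ for which these three
assumptions hold. Then
\begin{equation}
\label{EL3}
q+\sum_{i=0}^nD_ip_i=0\quad\text{on }[a,T]\times\Omega
\end{equation}
and
\begin{equation}
\label{TC3}
\left[\gamma_1\,\FI{t}{T}{\alpha}p_0
-\gamma_2\,\FI{T}{t}{\beta}p_0\right]_{t=T}=0\quad\text{on }\Omega.
\end{equation}
If $T<b$, then $\int_\Omega L[x,z](T,s)\,ds=0$ and
\begin{equation}
\label{EL4}
\gamma_2\left(\FD{a}{t}{\beta}p_0-\FD{T}{t}{\beta}p_0\right)=0
\quad\text{on }[T,b]\times\Omega.
\end{equation}
\end{theorem}

\begin{proof}
Replace $q$ and the $p_i$ by zero for $t>T$. Set
$$
W_0(t,s)=\int_a^bk(\tau,t)\,p_0(\tau,s)\,d\tau,
$$
and define $W_i$ from $p_i$ in the same way, with the kernel of $C_i$ and
the variable $s_i$. By \eqref{K}, the field $W=(W_0,\ldots,W_n)$ is
integrable on $P$. Let $h$ be smooth, with compact support in the interior
of $P$. The argument for \eqref{lin} applies with
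$\int_\Omega(qh+\sum_ip_i\,C_ih)\,ds$ as the coefficient of $\eps$. Hence,
by Fubini's theorem,
$$
0=\int_P\Bigl(qh+\sum_{i=0}^np_i\,C_ih\Bigr)=\int_P(qh+W\cdot\nabla h).
$$
Thus $\operatorname{div}W=q$ in the sense of distributions.

For $t<T$, the derivative of $W_i$ in its own variable is $-D_ip_i$. For
$t>T$, we have $q=W_1=\cdots=W_n=0$, and $-\partial W_0/\partial t$ is the
left-hand side of \eqref{EL4}, as in \eqref{G}. These derivatives are
continuous, so integration along lines shows that they are also the
distributional derivatives on the two open regions. This gives \eqref{EL3}
and \eqref{EL4} there, and by continuity on the closures. Both integrals in
\eqref{TC3} are taken over a one-point interval, so they vanish. If $T<b$,
then $\dot z(T)=0$ as before.
\end{proof}

\section{Illustrative examples}

In both examples we return to one independent variable and work directly
with the identity $G\equiv0$.

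\begin{example}
Let the orders be continuous, let $\gamma_2>0$, and take
$$
\dot z(t)=\exp\bigl(\DC x(t)\bigr)+x^2(t)+z(t).
$$
For every trajectory, $p$ is continuous and positive. Near $a$ we then have
$\FI{a}{t}{\beta}p(t)\ge c\,(t-a)^{1-\min\beta}$ with $c>0$, so
$\FD{a}{t}{\beta}p$ does not exist at $a$. Thus (H3) always fails, and
Theorem~\ref{main} gives no information. On the other hand,
$$
G(T)=-\gamma_2\int_a^Tk_\beta(T,\tau)\,p(\tau)\,d\tau<0
\quad\text{for }T>a.
$$
By Corollary~\ref{cor}, there is no extremizer with $T>a$.
\end{example}

\begin{example}
Let $L$ be of class $C^1$, $\alpha$ continuous, $\beta$ constant and
$\gamma_2>0$. Suppose that $(x,T)$ is an extremizer with $a<T<b$. For
$T<t\le b$, Corollary~\ref{cor} and the binomial series give
$$
0=\int_a^T\frac{p(\tau)}{(t-\tau)^{\beta}}\,d\tau
=\sum_{m=0}^\infty\frac{\Gamma(\beta+m)}{\Gamma(\beta)\,m!}\,
(t-a)^{-\beta-m}\int_a^T(\tau-a)^mp(\tau)\,d\tau.
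$$
After multiplication by $(t-a)^\beta$, this is a power series in $1/(t-a)$
that vanishes on an interval. So all moments of $p$ on $[a,T]$ are zero, and
$p=0$ there by the Weierstrass approximation theorem. Then \eqref{G} gives
$q=0$ on $[a,T]$, that is,
$$
\partial_2L[x,z](t)=\partial_3L[x,z](t)=0,\qquad t\in[a,T].
$$
With these orders and weights, take the problem of \cite[Example~1]{TAT}:
$$
\dot z(t)=\bigl(\DC x(t)\bigr)^2+z(t)+t^2-1\ \text{ on }[0,3],
\qquad x(0)=1,\quad z(0)=0.
$$
Every extremizer with $0<T<3$ must satisfy $\DC x=0$ on $[0,T]$. Hence
$z(t)=e^t-(t+1)^2$ on $[0,T]$, and $T$ is the unique positive root of
$e^T=2T+2$. The terminal time and cost computed in \cite{TAT} for the
constant trajectory are therefore the only ones possible with $0<T<3$.
\end{example}

\end{document}
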